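# Known Transitions Eliminate Error Compounding for Optimal Experts under $Q^*$-Realizability

Claude

*Autonomous unpublished manuscript*

## Abstract

We study imitation learning (IL) from $N$ demonstrations of an optimal expert in episodic MDPs with horizon $H$ and arbitrary state spaces. We assume that at each step the optimal $Q$-function is linear in $d$ known features, or lies in a known class of log-cardinality $d$. No parameters are shared across steps. We show that a learner that knows the transitions achieves suboptimality $\widetilde O(dH/N)$. This is minimax optimal up to logarithms and removes the error compounding in the $dH^2/N$ rate of behavior cloning. Earlier improvements under function approximation reached $H^{3/2}/N$ and needed linear rewards and distributional conditions. Our proof is a chaining argument over time scales.

We also identify two limits of this result. If only the expert and the rewards are linear, then $\Omega(dH^{3/2}/N)$ is unavoidable for $N\ge dH$, even for an optimal expert. If $Q^*$ is linear and the expert breaks ties in a fixed order, but the transitions are available only through $M$ simulator calls, the minimax rate with $A$ actions is $\widetilde\Theta\big(\min\{H,\frac{dH}{N}(1+\frac{H}{1+\log_A M})\}\big)$. The results are statistical: our learners are not computationally efficient.

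## 1 Introduction

An imitation learner never observes rewards, and one early mistake can cost it the rest of the episode. This is called error compounding. In tabular MDPs it forces suboptimality of order $|\mathcal S|H^2/N$, even when the expert is optimal and can be queried [1]. Knowing the transitions reduces this to $|\mathcal S|H^{3/2}/N$ [1, 2].

Rajaraman et al. [3] asked how much of this gain survives function approximation. For linear experts they obtained a rate linear in $H$ when all steps share one parameter. Without sharing, they reduced IL with known transitions and linear rewards to *confidence set linear classification*. Their conjectured bound for that problem would give $d^{5/4}H^{3/2}/N$. We show that in the linear-$Q^*$ model with an optimal expert [3, Remark 1], known transitions give a rate linear in $H$, with neither parameter sharing nor confidence sets.

**Notation:** The MDP has measurable state spaces, which may depend on time, and actions $\{0,\dots,A-1\}$ with $A\ge2$. Its initial distribution is $\rho$, its transitions are $P_t$, and its unobserved rewards are $\mathbf r_t\in[0,1]$. We write $P_tf(s,a)$ for the expectation of $f$ at the next state. Functions indexed by time $H+1$ are zero. The value of $\pi$ under a reward $r$ is $J_r(\pi)$, with $J=J_{\mathbf r}$ and $J^*=\max_\pi J(\pi)$. For a sequence $Q=(Q_1,\dots,Q_H)$, define

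$$V^Q_t(s)=\max_aQ_t(s,a),\qquad g^Q_t=V^Q_t-Q_t,\qquad \ell_Q(\pi)=\mathbb E_\pi\sum_{t=1}^Hg^Q_t(s_t,a_t).$$

For the optimal $Q$-function $Q^*$, telescoping gives $\ell_{Q^*}(\pi)=J^*-J(\pi)$. The symbol $\lesssim$ hides universal constants, and tildes hide factors polylogarithmic in $d,H,N$.

**Definition 1** ($Q^*$-realizability). *The learner knows classes $\mathcal F_1,\dots,\mathcal F_H$ with $Q^*_t\in\mathcal F_t$. In the linear case, $\mathcal F_t=\{\langle\theta,\phi_t(\cdot,\cdot)\rangle:\theta\in\mathbb R^d\}$. In the finite case, $\log|\mathcal F_t|\le d$. In both cases $d\ge1$.*

**Definition 2** (Known-transition setting). *The learner receives $N$ independent expert trajectories without rewards, and knows $\rho$ and $P$.*

**Informal Theorem 1** (Formal version: Theorems 1 and 2). *With known transitions, an optimal expert and $Q^*$-realizability, the minimax suboptimality is $\widetilde\Theta(\min\{H,dH/N\})$.*

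The upper bound needs no condition on the dynamics, state distribution, action gaps or feature norms. The expert may be randomized and history-dependent.

The model has $dH$ parameters and an error can cost $H$, which suggests the rate $dH^2/N$. However, large errors have few degrees of freedom. Bellman backups are nonexpansive and rewards are bounded, so two candidates for $Q^*$ that agree at time $b$ differ by $O(\Delta)$ at time $b-\Delta$. At resolution $\Delta$ there are therefore only about $dH/\Delta$ parameters. We show that each resolution contributes $\widetilde O(dH/N)$.

Optimality of the expert does not by itself produce this improvement.

**Informal Theorem 2** (Formal version: Theorem 3). *Suppose the transitions are known and the expert is optimal, but only the expert and the rewards are linear. For $N\ge dH$, every learner has worst-case suboptimality $\gtrsim dH^{3/2}/N$.*

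Known transitions are usually motivated by simulators [3]. In a large state space the two resources can differ, so we also determine how much simulation the improvement takes.

**Definition 3** (Simulator setting). *The learner receives $N$ trajectories of the expert $\pi^*$ that plays the smallest action maximizing $Q^*_t$. It does not know $\rho$ or $P$. It may make $M$ adaptive calls, each returning a sample from $\rho$ or from a chosen $P_t(\cdot\mid s,a)$. No rewards are returned.*

**Informal Theorem 3** (Formal version: Corollary 1). *Let $k_M$ be the largest $k\in[H]$ with $(eAH/k)^k\le M$, or $1$ if there is none. In the simulator setting with linear $Q^*$, the minimax suboptimality is $\widetilde\Theta(\min\{H,dH^2/(k_MN)\})$.*

Take two actions and $N\ge dH$. A budget polynomial in $H$ improves the worst case of behavior cloning (BC) by only a constant factor. A budget $\exp(H^\alpha)$, with $0<\alpha\le1$, gives the rate $\widetilde\Theta(dH^{2-\alpha}/N)$.

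### 1.1 Related Work

The closest work is [2, 3, 4]. The benefit of an optimal expert under known transitions was identified in [2], for three-state MDPs with terminal rewards and for one four-state MDP. Swamy et al. [4] obtain $\widetilde O(d^{5/4}H^{3/2}/N)$ for linear experts and rewards under margin-type conditions. Expert queries give a linear dependence on $H$ in tabular MDPs under recoverability [5, 3]. Foster et al. [6] show that BC achieves $H\log|\Pi|/N$ for a deterministic expert in a class $\Pi$. Without parameter sharing, this is again $dH^2/N$.

Our minimax objectives follow apprenticeship learning [7, 8] and the value-estimation reduction of [2]. Joshi et al. [9] obtain fast rates from optimal demonstrations and a finite reward class in contextual bandits, which is the case $H=1$ of Theorem 1. Fast rates for regularized inverse RL appear in [12]. Moulin et al. [10] study offline IL when the values of many policies are realizable. Viano et al. [11] show that realizability of the expert's $Q$-function suffices with expert queries, but not with offline data alone. Exponential lower bounds for linear-$Q^*$ planning without demonstrations are due to [18].

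We use chaining [13], limited discrepancy search [14], trajectory trees [15], sample compression [17] and the standard combination lock. The correction $\zeta$ in Section 3 is in the spirit of pathwise duality for stochastic control [16].

## 2 IL with known transitions

For the upper bounds we assume that $H$ is a power of two. This can be arranged by appending zero-reward dummy steps, which at most doubles $H$. Put

$$L=\log_2(2H),\qquad D=d\log(9HN).$$

We first reduce both cases of Definition 1 to finite classes. All proofs are in the Appendix.

**Lemma 1.** *From $\mathcal F_t$ one can construct a class $\mathcal N_t$ of at most $e^D$ functions with values in $[0,2H]$, such that $\Theta=\prod_t\mathcal N_t$ contains a sequence $Q^\circ$ with the following properties, where $V^\circ=V^{Q^\circ}$:*

1. $\mathbf r_t\le Q^\circ_t-P_tV^\circ_{t+1}\le\mathbf r_t+1/N$ *for all $t$;*
2. $|g_t^{Q^\circ}-g_t^{Q^*}|\le1/N$ *for all $t$;*
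3. $V_1^\circ\le V_1^{Q^*}+H/N$.

Knowing $P$, the learner can keep only the candidates that are optimal $Q$-functions for some bounded reward:

$$\Theta_P=\{Q\in\Theta:\ 0\le Q_t-P_tV^Q_{t+1}\le2\text{ everywhere, for all }t\}.$$

Let $\widehat\ell_Q$ be the average of $\sum_tg_t^Q(s_t,a_t)$ over the demonstrations. For a parameter $\beta\in(0,1]$, the learner returns a policy $\widehat\pi$ that solves, to within $1/N$,

$$\min_\pi\ \max_{Q\in\Theta_P}\ \big\{\ell_Q(\pi)-(1+\beta)\widehat\ell_Q\big\}.\tag{1}$$

**Theorem 1.** *Assume known transitions and $Q^*$-realizability. Let the demonstrations come from any policy $\pi^E$. With probability at least $1-\delta$,*

$$J^*-J(\widehat\pi)\le(1+\beta)\widehat\ell_{Q^*}+C\,\frac{H\log^2(2H)\,\big(d\log(9HN)+\log(1/\delta)\big)}{\beta N},$$

*where $C$ is universal. If $\pi^E$ is optimal, then $\widehat\ell_{Q^*}=0$ almost surely, and $\beta=1$ gives suboptimality $\widetilde O(H(d+\log(1/\delta))/N)$.*

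Since $\mathbb E\widehat\ell_{Q^*}=J^*-J(\pi^E)$, the theorem also covers imperfect demonstrators. Tabular MDPs and linear MDPs are special cases. So are MDPs with linear rewards and linear optimal state values, because applying the known $P_t$ to the state features gives features for $Q_t^*$.

### 2.1 Chaining over time

Theorem 1 rests on a uniform deviation inequality, which we use again in Section 3. Fix a law on trajectories, and let $\mathcal G_t$ be generated by the states and actions through time $t$. For a bounded adapted sequence $f$ and an interval $I\subseteq[H]$, write

$$f(I)=\sum_{t\in I}f_t,\qquad \|f\|_I=\max_{t\in I}\Big\|\mathbb E\Big[\sum_{u\in I,\,u\ge t}f_u\,\Big|\,\mathcal G_t\Big]\Big\|_\infty .$$

This is a seminorm, and $\|f\|_{I'}\le2\|f\|_I$ for intervals $I'\subseteq I$. The *dyadic intervals* are the sets $\{i2^j+1,\dots,(i+1)2^j\}\subseteq[H]$. We write $\widehat{\mathbb E}$ for the average over $n$ independent trajectories.

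**Lemma 2** (Chaining over time). *Let $\mathcal H$ be a finite family of bounded, nonnegative, adapted sequences. Suppose that:*

(i) *$\|g\|_{[H]}\le\kappa H$ for every $g\in\mathcal H$.*

(ii) *For each dyadic $I$, the family splits into at most $e^{D'}$ cells, and $\|g-g'\|_I\le\kappa|I|$ within each cell. For $I=\{t\}$, moreover, $g_t=g_t'$ within each cell.*

*Then for each $\beta\in(0,1]$, with probability at least $1-\delta$, all $g\in\mathcal H$ satisfy*

$$\mathbb E\,g([H])\le(1+\beta)\,\widehat{\mathbb E}\,g([H])+\frac{80\kappa HL^2\,(2D'+\log(2H/\delta))}{\beta n}.$$

The family can have $e^{HD'}$ members, but only $D'$ enters the bound. The choice of seminorm matters. Two gap sequences that differ by order $|I|$ at each step could have sums differing by order $|I|^2$. Their conditional expected sums, however, telescope and differ by only $O(|I|)$.

### 2.2 Lower bounds

The tabular construction of [1] adapts to show that Theorem 1 is tight up to logarithms.

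**Theorem 2.** *Let $d\ge3$. For every learner with known transitions, there is an instance with an optimal expert, satisfying both cases of Definition 1, on which $\mathbb E[J^*-J(\widehat\pi)]\gtrsim\min\{H,dH/N\}$.*

Now consider the model of [3, Definitions 4 and 8]. There the expert maximizes a linear function of $\phi_t(s,\cdot)$, and the rewards are $\langle w_t,\phi_t\rangle$ with $\|w_t\|_\infty\le1$ and $\|\phi_t\|_1\le1$. The function $Q^*$ need not be linear.

**Theorem 3.** *Let $d,H\ge2$ and $N\ge dH$. For every learner with known transitions, there is a two-action instance with linear rewards and an optimal linear expert on which $\mathbb E[J^*-J(\widehat\pi)]\gtrsim dH^{3/2}/N$.*

## 3 IL with a simulator

With finitely many simulator calls, the learner can neither search all policies nor check membership in $\Theta_P$. We handle the first problem by searching near BC, for which we use the following standard guarantee.

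**Lemma 3.** *For each $t$ there is a rule that, given $n$ i.i.d. states from any distribution labeled by $\pi_t^*$, returns a classifier with expected error at most $2d/n$. In the linear case, its output equals its output on some subsample of size at most $d$.*

Let $\pi^{\rm bc}$ be the resulting policy, and fix $k\in[H]$. The *restricted MDP* has states $x=(s,c)$, where $c$ counts past deviations from $\pi^{\rm bc}$. All actions are allowed when $c<k$, and only the BC action is allowed when $c=k$. The *truncation* of a policy follows it while $c<k$ and follows BC afterwards. Let $\bar\pi$ be the truncation of $\pi^*$. In this section and its upper-bound proof, $P_t$ is the restricted kernel and actions range over the allowed set.

For the second problem, we repair every candidate instead of testing it. For $Q\in\Theta$, let $r^Q_t$ be $Q_t-P_tV^Q_{t+1}$ clipped to $[0,2]$. Here $V^Q$ is still the maximum over all $A$ actions. Define

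$$\zeta_t^Q(x)=\sum_{a\text{ allowed}}\Big[\big(P_tV_{t+1}^Q(x,a)-V_t^Q(x)\big)_++P_t\zeta_{t+1}^Q(x,a)\Big].\tag{2}$$

Let $B_t$ be the set of right endpoints of the dyadic intervals containing $t$. Set

$$U^{Q,b}_t=\min\Big\{2H,\ \min_{Q'\in\Theta:\ Q'_u=Q_u\ \forall u\in B_b}\big(V_t^{Q'}+\zeta_t^{Q'}\big)\Big\},\tag{3}$$

$$W_t^Q=\min_{b\in B_t}\big\{U_t^{Q,b}+2(b-t)\big\},\qquad \widetilde g_t^Q=\big(W_t^Q-r_t^Q-P_tW_{t+1}^Q\big)_+,\tag{4}$$

where all minima are pointwise. The repaired gaps $\widetilde g^Q$ satisfy the hypotheses of Lemma 2 over all of $\Theta$. Because (2) is linear in $\zeta$, they can be estimated by Monte Carlo with only three levels of nesting.

**Algorithm 1** Imitation with a deviation budget $k$

1. Fit $\pi^{\rm bc}$ on $\lceil N/2\rceil$ demonstrations.
2. Keep each remaining demonstration until its counter reaches $k$, and complete it by simulating BC. This gives independent trajectories of $\bar\pi$, with empirical average $\widehat{\mathbb E}$.
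3. Construct the finite class $\Pi$ of truncated policies described in Appendix A.5.
4. Define $\underline J(Q)=\mathbb E_\rho W_1^Q-2\widehat{\mathbb E}\,\widetilde g^Q([H])$.
5. Return the $\widehat\pi\in\Pi$ that maximizes a Monte Carlo estimate of $\min_{Q\in\Theta}\{J_{r^Q}(\pi)-\underline J(Q)\}$.

**Theorem 4.** *In the simulator setting under $Q^*$-realizability, for $N\ge2$ and any $k\in[H]$, Algorithm 1 uses at most $(dN)^{C_1}(eAH/k)^{C_1k}$ calls, with $C_1$ universal, and*

$$\mathbb E[J^*-J(\widehat\pi)]\lesssim\frac{dH^2}{kN}+\frac{dH\log^4(2H)\log(9HN)}{N}.$$

The algorithm calls the simulator only at states it has already seen. Its output keeps a counter and needs no simulator when deployed. The matching lower bound allows calls at arbitrary states.

**Theorem 5.** *Let $d\ge4$, and let the integer $1\le k\le H/8$ satisfy $(AH/(16k))^k\ge2(M+1)$. For every learner making $M$ calls, there is a linear-$Q^*$ instance with deterministic transitions on which $\mathbb E[J^*-J(\widehat\pi)]\gtrsim\min\{H,dH^2/(kN)\}$.*

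**Corollary 1.** *Let $d\ge4$, and let $\mathfrak R$ be the minimax expected suboptimality in the simulator setting with linear $Q^*$. For every $M\ge1$,*

$$\mathfrak R=\widetilde\Theta\Big(\min\Big\{H,\frac{dH^2}{k_MN}\Big\}\Big),$$

*and the lower bound loses no logarithms. The rate is tight up to universal constants when $M\ge(dN)^{2C_1}$ and $k_M\le H/(\log^4(2H)\log(9HN))$.*

The quantity $k_M$ is within a factor $O(\log 2H)$ of $\min\{H,1+\log_AM\}$, which gives the form stated in the abstract.

## 4 Conclusion

For an optimal expert and known transitions, realizability of $Q^*$ at each step removes error compounding up to logarithms. Linearity of the expert and rewards does not. With a simulator in place of known transitions, the worst-case gain over BC grows only logarithmically in the number of calls. We leave open the exact logarithmic factors in Theorem 1, and how far expert queries can reduce the simulation cost.

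# Appendix A

## A.1 Proof of Lemma 2

We start with a deviation bound for a single sequence.

**Lemma 4.** *Suppose $\|f\|_I\le B$, and let $\eta\in(0,1]$. With probability at least $1-e^{-\xi}$,*

$$\mathbb Ef(I)\le\widehat{\mathbb E}f(I)+\eta\,\widehat{\mathbb E}\sum_{t\in I}|f_t|+\frac{2B\xi}{\eta n}.$$

*Proof.* Let $b$ be the right endpoint of $I$ and let $\lambda=\eta/(2B)$. Put $Y_t=\mathbb E[\sum_{u=t}^bf_u\mid\mathcal G_t]$ and $Y_{b+1}=0$. We show by backward induction that

$$\mathbb E\Big[\exp\Big(-\lambda\sum_{u=t}^b(f_u+\eta|f_u|)\Big)\,\Big|\,\mathcal G_t\Big]\le1-\lambda Y_t.\tag{5}$$

The empty sum gives equality. For the inductive step, put $y=-\lambda Y_t$ and $y'=-\lambda\mathbb E[Y_{t+1}\mid\mathcal G_t]$. Then $|y|,|y'|\le\eta/2$ and $y-y'=-\lambda f_t$. By induction, the left side of (5) is at most

$$e^{y-y'-\eta|y-y'|}(1+y').$$

This is at most $1+y$, because $z\mapsto z-\log(1+z)$ is $\eta$-Lipschitz on $[-\eta/2,\eta/2]$.

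Taking expectations at the left endpoint of $I$ bounds the exponential moment by $1-\lambda\mathbb Ef(I)\le e^{-\lambda\mathbb Ef(I)}$. Multiply over the $n$ trajectories and apply Markov's inequality. $\square$

*Proof of Lemma 2.* For each dyadic $I$ and each of its cells, choose a member minimizing $\mathbb Eg(I)$. This choice does not depend on the sample. Let $g^I$ be the representative of the cell containing $g$.

Let $I^+$ be the dyadic parent of $I$, with the convention $g^{I^+}=0$ for $I=[H]$. For $I\ne[H]$,

$$\|g^I-g^{I^+}\|_I\le\|g^I-g\|_I+2\|g-g^{I^+}\|_{I^+}\le5\kappa|I|.$$

By (i), the final bound also holds for $I=[H]$.

There are fewer than $2H$ dyadic intervals, each with at most $e^{2D'}$ such differences. Apply Lemma 4 to all of them, with $\xi=2D'+\log(2H/\delta)$ and $\eta=\beta/(4L)$. All the resulting inequalities hold together with probability at least $1-\delta$.

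Fix $g$. For $0\le j<L$, let

$$m_j=\sum_{|I|=2^j}\mathbb Eg^I(I),\qquad\widehat m_j=\sum_{|I|=2^j}\widehat{\mathbb E}g^I(I),$$

and let $m_L=\widehat m_L=0$. The condition on singletons gives $m_0=\mathbb Eg([H])$ and $\widehat m_0=\widehat{\mathbb E}g([H])$. The choice of representatives gives $m_j\le m_0$.

By nonnegativity, $|g_t^I-g_t^{I^+}|\le g_t^I+g_t^{I^+}$. Summing the inequalities at level $j$ therefore yields

$$m_j-m_{j+1}\le(1+\eta)\widehat m_j-(1-\eta)\widehat m_{j+1}+\varepsilon,\qquad\varepsilon=\frac{10\kappa H\xi}{\eta n}.$$

Multiply by $w^j$, where $w=(1-\eta)/(1+\eta)$, and sum over $j$. The right side telescopes to at most $(1+\eta)\widehat m_0+L\varepsilon$. The left side equals

$$m_0-\sum_{j=1}^{L-1}(w^{j-1}-w^j)m_j\ \ge\ w^{L-1}m_0 .$$

Finally, $1+\eta\le1/w$ and $w^L\ge1-2\eta L=1-\beta/2\ge1/(1+\beta)$. Hence $m_0\le(1+\beta)\widehat m_0+2L\varepsilon$. $\square$

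## A.2 Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* Let $\gamma=1/(4N)$. Take a maximal $\gamma$-separated subset of $\{f\in\mathcal F_t:0\le f\le H\}$ in the supremum norm. In the linear case, this set lies in a ball of radius $H$ in a normed space of dimension at most $d$. By the volume bound, its size is at most $(1+2H/\gamma)^d\le e^D$. In the finite case the size bound is immediate.

Add the constant $(2(H-t)+1)\gamma$ to each member to obtain $\mathcal N_t$. Let $Q_t^\circ$ be the shift of a member within $\gamma$ of $Q_t^*$. Then

$$2(H-t)\gamma\le Q_t^\circ-Q_t^*\le2(H-t+1)\gamma,$$

and the same bounds hold for $V_t^\circ-V_t^{Q^*}$. The three claims follow by subtraction. $\square$

*Proof of Theorem 1.* We apply Lemma 2 to $\{g^Q:Q\in\Theta_P\}$ under the law of $\pi^E$. For $Q\in\Theta_P$, let $r^Q_t=Q_t-P_tV^Q_{t+1}\in[0,2]$. Then

$$g_t^Q=V_t^Q-P_tV_{t+1}^Q-r_t^Q.$$

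Telescoping gives $0\le\mathbb E[\sum_{u\ge t}g_u^Q\mid\mathcal G_t]\le V_t^Q(s_t)\le2H$, which verifies (i).

For a dyadic $I$ with right endpoint $b$, form cells according to $Q_b$. There are at most $e^D$ cells. If $Q_b=Q_b'$, then $g_b^Q=g_b^{Q'}$. Moreover,

$$\|Q_t-Q_t'\|_\infty\le2+\|Q_{t+1}-Q_{t+1}'\|_\infty,$$

so $\|Q_t-Q'_t\|_\infty\le2(b-t)$ for $t\le b$. For $t\in I$,

$$\mathbb E\Big[\sum_{u=t}^b(g_u^Q-g_u^{Q'})\,\Big|\,\mathcal G_t\Big]=(V_t^Q-V_t^{Q'})(s_t)-\mathbb E\Big[\sum_{u=t}^{b-1}(r_u^Q-r_u^{Q'})\,\Big|\,\mathcal G_t\Big].$$

This has absolute value at most $4|I|$. Thus Lemma 2 applies with $\kappa=4$ and $D'=D$.

Let $\epsilon$ be its error term. With probability at least $1-\delta$, the objective (1) is at most $\epsilon$ at $\pi^E$. Since $Q^\circ\in\Theta_P$,

$$\ell_{Q^\circ}(\widehat\pi)\le(1+\beta)\widehat\ell_{Q^\circ}+\epsilon+1/N.$$

By Lemma 1, replacing $Q^\circ$ by $Q^*$ on both sides costs at most $3H/N$. The claim follows from $\ell_{Q^*}(\widehat\pi)=J^*-J(\widehat\pi)$. $\square$

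## A.3 Proofs of Theorems 2 and 3

In each lower bound it suffices to bound the average suboptimality over a random instance.

*Proof of Theorem 2.* Take $m=\lfloor(d-1)/2\rfloor$ absorbing states, each with initial probability $p=\min\{1/m,1/(2N)\}$. Put the remaining mass on an absorbing state with zero rewards and zero features.

State $i$ pays $\mathbb 1\{a=z_i\}$, where the $z_i\in\{0,1\}$ are independent and uniform. Then $Q_t^*(i,a)=H-t+\mathbb 1\{a=z_i\}$. This is linear in $2m+1\le d$ fixed features and ranges over $2^m$ functions.

Each $i$ is absent from the data with probability at least $1/2$. Starting from an absent state, the learner loses at least $H/2$ on average. Its expected suboptimality is therefore at least $mpH/4$. $\square$

*Proof of Theorem 3.* Let $h$ be the largest power of two with $h\le H/2$, and let $m=d-1$. Let $v_1,\dots,v_h\in\{\pm1\}^h$ be the rows of a Hadamard matrix. Draw $\omega_1,\dots,\omega_m\in\{\pm1\}^h$ independently and uniformly.

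The episode starts in branch $(i,j)\in[m]\times[h]$ with probability $p=1/(24N)$. Otherwise it starts in an absorbing state with zero reward. Label the two actions $\pm1$. In branch $(i,j)$, only the action $\sigma$ at time $j$ matters, and the state remembers it. At time $h+u$, for $u\in[h]$, the reward is $(1+\sigma v_{ju}\omega_{iu})/2$. All other rewards are zero.

With $e_i$ the standard basis of $\mathbb R^m$, use the feature $(0,\sigma e_i)$ for the choice at time $j$. Use $\frac12(1,\sigma v_{ju}e_i)$ at time $h+u$, and zero elsewhere. The rewards are then linear with the required norms. The optimal choice $\sigma=\operatorname{sign}\langle v_j,\omega_i\rangle$, with fixed tie-breaking, is a linear classifier at each time.

Given their initial states, the demonstrations $\mathcal D$ reveal at most one bit about $\omega_i$ per visited branch $(i,j)$. So the mutual information between $\omega_i$ and $\mathcal D$ is at most $Nph$. Let $\bar\omega_i=\mathbb E[\omega_i\mid\mathcal D]$. Independence of the coordinates and Pinsker's inequality give $\mathbb E\|\bar\omega_i\|_2^2\le2Nph=h/12$. By orthogonality of the rows,

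$$\mathbb E\sum_j|\langle v_j,\bar\omega_i\rangle|\le h\,\mathbb E\|\bar\omega_i\|_2\le h\sqrt{h/12}.$$

On the other hand, the inequality $\mathbb E|X|\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}$ gives $\mathbb E|\langle v_j,\omega_i\rangle|\ge\sqrt{h/3}$.

In branch $(i,j)$ the expert earns $(h+|\langle v_j,\omega_i\rangle|)/2$. Given $\mathcal D$, the learner earns at most $(h+|\langle v_j,\bar\omega_i\rangle|)/2$ in expectation. The expected suboptimality is thus at least

$$\tfrac12pmh\big(\sqrt{h/3}-\sqrt{h/12}\big)\gtrsim dH^{3/2}/N.\qquad\square$$

## A.4 Proof of Lemma 3

In the finite case, return any consistent greedy classifier. Its error exceeds $\epsilon$ with probability at most $e^{d-n\epsilon}$. Integrating gives expected error at most $(d+1)/n$.

In the linear case, take the minimum-norm $\theta$ such that

$$\langle\theta,\phi_t(s,a)-\phi_t(s,a')\rangle\ge\mathbb 1\{a'<a\}$$

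for every example $(s,a)$ and every $a'\ne a$. A multiple of the true parameter is feasible. The greedy classifier of any feasible $\theta$, with ties broken toward the smallest action, reproduces the labels.

By the KKT conditions and Carathéodory's theorem for cones, the solution is a nonnegative combination of at most $d$ active constraint normals. It is therefore unchanged on any subsample that contains the corresponding examples. Among $n+1$ examples, at most $d$ can be misclassified when left out. By exchangeability, the expected error is at most $d/(n+1)$. $\square$

## A.5 Proof of Theorem 4

**Step 1: truncation.** By Lemma 3, an expert trajectory deviates from BC at most $4dH/N$ times in expectation. The policies $\bar\pi$ and $\pi^*$ differ only on trajectories with more than $k$ deviations. By Markov's inequality, $\Delta=J^*-J(\bar\pi)$ satisfies

$$\mathbb E\Delta\le\frac{4dH^2}{kN}.\tag{6}$$

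In Steps 2–5 we condition on $\pi^{\rm bc}$.

**Step 2: the repaired gaps satisfy Lemma 2.** We drop the superscript $Q$ when it is clear. Nestedness of dyadic intervals gives the following facts:

- $t\in B_t$ and $|B_t|\le L$.
- If $b\in B_t$, then $B_b=\{b'\in B_t:b'\ge b\}$.
- If $b\in B_t$ and $b>t$, then $b\in B_{t+1}$.
- If $t<H$, then $t+\nu(t)\in B_t$, where $\nu(t)$ is the largest power of two dividing $t$.

In particular, $W_t^Q$ depends on $Q$ only through $(Q_u)_{u\in B_t}$. Also, $U^b\ge U^{b'}$ whenever $b\le b'$ both lie in some $B_t$, since the minimum defining $U^b$ has more constraints.

By (2), every candidate satisfies $V_t+\zeta_t\ge P_t(V_{t+1}+\zeta_{t+1})$ for each allowed action. Taking minima gives $U_t^b\ge P_tU_{t+1}^b$. Hence, for $b\in B_t$ with $b>t$,

$$U_t^b+2(b-t)\ \ge\ 2+P_t\big[U_{t+1}^b+2(b-t-1)\big]\ \ge\ r_t+P_tW_{t+1}.\tag{7}$$

For $b=t<H$, monotonicity and (7) give $U_t^t\ge U_t^{t+\nu(t)}\ge r_t+P_tW_{t+1}-2\nu(t)$. At $t=H$ we have $W_H-r_H\ge-2$. Thus for all $t$,

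$$\widetilde g_t=W_t-P_tW_{t+1}-r_t+e_t,\qquad0\le e_t\le2\nu(t).\tag{8}$$

Over a dyadic interval of length $2^j$ with its right endpoint removed, $\nu$ sums to $j2^{j-1}$. Since $0\le W_t\le2H$, telescoping (8) gives $\|\widetilde g\|_{[H]}\le(L+3)H$.

For a dyadic $I$ with right endpoint $b$, form cells according to $(Q_u)_{u\in B_b\cup B_{b+1}}$, where $B_{H+1}=\emptyset$. There are at most $e^{2LD}$ cells. A cell determines $W_b$ and $\widetilde g_b$. For $t\in I$, it also determines

$$\overline W_t=\min_{b'\in B_b}\{U_t^{b'}+2(b'-t)\}\ \ge\ W_t.$$

The remaining terms in the minimum defining $W_t$ have $b'<b$. Each of them is at least $U_t^b\ge\overline W_t-2(b-t)$. So within a cell, the functions $W_t$ differ by at most $2|I|$.

Now telescope (8) from $t$ to $b-1$ for two members of a cell. The differences in $W$, $r$ and $e$ contribute at most $2|I|$, $2|I|$ and $(L-1)|I|$ respectively. Lemma 2 therefore applies under the law of $\bar\pi$, with $\kappa=L+3$ and $D'=2LD$.

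Take $\beta=1$ and $\delta=1/N$. By (8), $\mathbb E_{\bar\pi}\widetilde g^Q([H])\ge\mathbb E_\rho W_1^Q-J_{r^Q}(\bar\pi)$. So with probability at least $1-1/N$,

$$J_{r^Q}(\bar\pi)\ge\underline J(Q)-\epsilon\quad\text{for all }Q\in\Theta,\qquad\text{where }\epsilon\lesssim HL^4D/N.\tag{9}$$

**Step 3: the estimate is nearly tight at $Q^\circ$.** For $Q=Q^\circ$, Lemma 1 shows that no clipping occurs and that $\zeta=0$. Since $t\in B_t$, it follows that $U_t^t=V_t^\circ$ and $W_t\le V_t^\circ$. Therefore

$$U_t^t\ge r_t+P_tV_{t+1}^\circ\ge r_t+P_tW_{t+1}.$$

Together with (7), this gives $e_t=0$. Taking expectations over the second half of the data,

$$\mathbb E\underline J(Q^\circ)=2J_{r^{Q^\circ}}(\bar\pi)-\mathbb E_\rho W_1\ge J^*-2\Delta-H/N.$$

We always have $\underline J(Q^\circ)\le\mathbb E_\rho W_1\le J^*+H/N$. Hence

$$Z:=J^*+H/N-\underline J(Q^\circ)\ge0,\qquad\mathbb EZ\le2\Delta+2H/N.\tag{10}$$

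**Step 4: the policy class.** A *tree* from a restricted state samples one successor for every allowed action, recursively until time $H$. It contains at most

$$H\sum_{i\le k}\binom Hi(A-1)^i\le T:=H(eAH/k)^k$$

state-action pairs. A tree rooted at a sample from $\rho$ contains one correctly distributed trajectory of each fixed deterministic truncated policy.

In the finite case, let $\Pi$ consist of the truncations of the greedy policies of $\prod_t\mathcal F_t$. Put $\pi^\dagger=\bar\pi\in\Pi$ and $\omega=0$.

In the linear case, draw $HN$ trees from $\rho$. At each time $t$, run the rule of Lemma 3 on every feasible labeling of at most $d$ of their time-$t$ states. Let $\Pi$ consist of the truncations of all combinations of these classifiers. Then $\log|\Pi|\le dH\log(1+HNTA)$.

The trees contain $HN$ independent trajectories of $\bar\pi$. By the subsample property in Lemma 3, one combination equals the output of the rule on these trajectories with their states labeled by $\pi^*$. Let $\pi^\dagger\in\Pi$ be its truncation. Let $\omega$ be the probability that $\pi^\dagger$ departs from a fresh trajectory of $\bar\pi$. Lemma 3 and a union bound over $t$ give $\mathbb E\omega\le2d/N$.

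In both cases,

$$|J_{r^Q}(\pi^\dagger)-J_{r^Q}(\bar\pi)|\le2H\omega\qquad\text{for all }Q\in\Theta.\tag{11}$$

**Step 5: Monte Carlo.** Each expectation below is replaced by an average of $K$ fresh samples, shared among all $Q$ and $\pi$. Suppose that each such average, taken with its exact integrand, has error at most $\alpha=1/(NT)$. The errors then propagate as follows.

1. Averaging over successors estimates $P_tV_{t+1}^Q$, and hence $r_t^Q$, at a given pair to within $\alpha$.
2. By (2), $\zeta_t^Q(x)$ is the expected sum of $(P_uV_{u+1}^Q-V_u^Q)_+$ over a tree from $x$. Averaging over trees, with item 1 at each pair, has error at most $\alpha+T\alpha\le2/N$. Minima do not increase errors, so this also estimates $W_t^Q(x)$ to within $2/N$.
3. Averaging item 2 over successors or initial states estimates $P_tW_{t+1}^Q$ and $\mathbb E_\rho W_1^Q$ to within $3/N$. Doing so at the at most $NH$ pairs in the data estimates $\underline J(Q)$ to within $O(H/N)$.
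4. Averaging over trees from $\rho$, with item 1 for the rewards, estimates every $J_{r^Q}(\pi)$ to within $2/N$.

This takes $O(NHTK^2)$ averages and $O(NHTK^3)$ calls. Every exact integrand lies in $[0,2HT]$. By Hoeffding's inequality, the supposition fails with probability at most

$$O(NHTK^2)\,|\Theta|\,|\Pi|\,\exp\big(-K/(2H^2N^2T^4)\big).$$

Since $\log(|\Theta||\Pi|)$ is polynomial in $d,N,T$, some $K$ polynomial in $d,N,T$ makes this at most $1/N$. As $T\le(eAH/k)^{2k}$, the call bound follows. Padding the horizon changes only $C_1$.

**Step 6: conclusion.** With probability at least $1-2/N$, both (9) and the estimates of Step 5 hold. By (9) and (11), the objective of Algorithm 1 is at least $-\epsilon-2H\omega$ at $\pi^\dagger$. Evaluating the objective of $\widehat\pi$ at $Q^\circ$ then gives

$$J(\widehat\pi)+H/N\ge J_{r^{Q^\circ}}(\widehat\pi)\ge\underline J(Q^\circ)-\epsilon-2H\omega-O(H/N).$$

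Thus $J^*-J(\widehat\pi)\le Z+\epsilon+2H\omega+O(H/N)$, and every term on the right is nonnegative. On the failure event the suboptimality is at most $H$. Taking expectations and using (6) and (10) completes the proof. $\square$

## A.6 Proof of Theorem 5

**Construction.** Let

$$m=\lfloor(d-1)/3\rfloor,\qquad q=\lfloor H/(2k)\rfloor,\qquad h=qk,\qquad p=\min\{1/(mq),1/(8N)\}.$$

The episode starts in lock $(i,j)\in[m]\times[q]$ with probability $p$, and otherwise in an absorbing state $o$. For the first $h$ steps, the state in a lock records the actions played. After step $h$, it moves to $o$ if these actions spell the lock's key. Otherwise it moves to an absorbing state $f$.

Independently for each $i$, choose a uniform map $j_i:[h]\to[q]$ that takes every value exactly $k$ times. Choose independent uniform letters $a_i(t)\in\{1,\dots,A-1\}$. The $t$-th letter of the key of $(i,j)$ is $a_i(t)$ if $j_i(t)=j$, and $0$ otherwise.

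After time $h$, state $o$ pays $\mathbb 1\{a=0\}$ and state $f$ pays $\mathbb 1\{a=z\}$, where $z$ is an independent uniform bit. Both states have optimal value $H-h$ at time $h+1$. Four fixed features represent $Q_t^*$ for $t>h$.

For $t\le h$ we specify $Q_t^*$ and derive the rewards from it. Fix distinct unit vectors $u_{j,a}\in\mathbb R^2$ for $j\in[q]$ and $a\ne0$. Fix $\tau\in(0,1)$ larger than all inner products between distinct ones. Put $c_t=H-h+(h-t+1)/2$. At $o$ let $Q_t=c_t$, and at every state $s$ of lock $(i,j)$ let

$$Q_t(s,a)=c_t+\tfrac18\,\mathbb 1\{a\ne0\}\big(\langle u_{j,a},u_{j_i(t),a_i(t)}\rangle-\tau\big).$$

This is linear in one constant feature and three fixed features for each $i$, so the dimension is at most $d$.

The second term lies in $[-1/4,1/8]$, and its maximum over actions lies in $[0,1/8]$. Hence $\mathbf r_t:=Q_t-P_tV^Q_{t+1}$ lies in $[1/8,5/8]$, and $Q$ is its optimal $Q$-function. In each lock, the unique optimal action is the current letter of the key. The expert therefore never visits $f$.

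**Loss at $f$.** The bit $z$ is independent of everything the learner observes. Consequently,

$$\mathbb E[J^*-J(\widehat\pi)]\ge\tfrac{H-h}2\Pr(s_{h+1}=f)\ge\tfrac H4\Pr(s_{h+1}=f).\tag{12}$$

**Probability of reaching $f$.** Suppose the test episode starts in lock $(i,j)$. Let $\mathcal U$ be the set of $j'$ such that no demonstration starts in $(i,j')$. We have $\Pr(j\notin\mathcal U)\le1/8$, and Markov's inequality gives $\Pr(|\mathcal U|<q/2)\le1/4$. So with probability at least $5/8$, both $j\in\mathcal U$ and $|\mathcal U|\ge q/2$.

On this event, condition on all draws from $\rho$, all of the learner's randomness, and all keys outside $\{i\}\times\mathcal U$. This fixes the demonstrations. Each remaining key is uniform over a set of size

$$\binom{k|\mathcal U|}{k}(A-1)^k\ge\Big(\frac{q(A-1)}2\Big)^k\ge\Big(\frac{AH}{16k}\Big)^k\ge2(M+1).$$

A transition depends on the keys only at step $h$, where it tests a single guess. Run the learner and then the test episode as if every guess at the remaining keys were wrong. This produces a fixed list of at most $M+1$ guesses.

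By a union bound, all these guesses are wrong with probability at least $1/2$. In that case the real run coincides with the hypothetical one, and the test episode reaches $f$. Thus $\Pr(s_{h+1}=f)\ge5mqp/16$. Since $mq\gtrsim dH/k$, (12) proves the theorem. $\square$

## A.7 Proof of Corollary 1

We use throughout that $k\mapsto(eAH/k)^k$ is increasing on $[1,H]$.

*Lower bound.* If $k_M>H/10^4$, apply Theorem 2. Otherwise, put $R=AH/k_M\ge96^2$ and $k=6k_M\le H/8$. By the definition of $k_M$,

$$M<\big(eAH/(k_M+1)\big)^{k_M+1}\le(eR)^{2k_M}.$$

Therefore

$$(AH/(16k))^k=(R/96)^{6k_M}\ge R^{3k_M}\ge4(eR)^{2k_M}\ge2(M+1),$$

and Theorem 5 applies.

*Upper bound.* Suboptimality never exceeds $H$, so we may assume $N\ge2$. By Lemma 3, BC achieves $2dH^2/N$ without any calls. If $M<(dN)^{2C_1}$, then $k_M\le\max\{1,\log M\}\lesssim\log(dN)$, and BC suffices.

Now suppose $M\ge(dN)^{2C_1}$. Fix a constant $\lambda\ge2$ with $C_1(1+\log\lambda)/\lambda\le1/2$. If $k_M<\lambda$, BC is optimal up to a constant. Otherwise, take $k=\lfloor k_M/\lambda\rfloor$. Since $e^{k_M}\le(eAH/k_M)^{k_M}\le M$,

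$$(eAH/k)^{C_1k}\le(\lambda eAH/k_M)^{C_1k_M/\lambda}\le M^{C_1(1+\log\lambda)/\lambda}\le\sqrt M.$$

Algorithm 1 therefore makes at most $M$ calls, and Theorem 4 applies with $k\gtrsim k_M$. Because $k_M\le H$, its second term exceeds $dH^2/(k_MN)$ by at most logarithmic factors. That term is at most $dH^2/(k_MN)$ when $k_M\le H/(\log^4(2H)\log(9HN))$. $\square$
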